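# Existence and Breakdown of the Small-Step Limit in Stagewise Learning and Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Stagewise learning and boosting are run with a small step size, and are commonly interpreted through the path obtained as the step size tends to zero. Because the selection of a base learner is discontinuous, this path need not exist. We give conditions under which it does, together with counterexamples at their boundary. For any finite dictionary and any loss with a continuous positive definite Hessian, the limit exists, does not depend on tie-breaking, and is approached at the optimal rate $O(\epsilon)$. Definiteness is needed only along differences of tied atoms, so the result extends to high-dimensional and non-convex problems. It also proves, for smooth losses, the equivalence between boosting and monotone lasso paths proposed by Rosset, Zhu and Hastie. Both conclusions fail for a strongly convex loss with Lipschitz gradient. For gradient boosting with stumps or optimally fitted trees, the limit exists on every data set. For greedily grown trees of depth two, it fails to exist on an open set of responses, even under squared error loss.

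## 1 Introduction

Building a model by many small greedy updates is a basic technique in statistical learning. Examples include forward stagewise regression (Efron et al., 2004), gradient boosting (Friedman, 2001), group-structured and low-rank stagewise estimation (Tibshirani, 2015), and sign gradient descent (Balles et al., 2020). In boosting, the usual practice is to take the step size $\epsilon$ small and tune the number of steps $k$, on the understanding that only $k\epsilon$ matters. This presumes that the path has a limit as $\epsilon\to0$.

The presumption does not follow from the theory of Euler schemes. The update direction jumps whenever two base learners exchange ranks, and the algorithm drives itself toward exactly such ties. Compactness gives convergent subsequences, but different subsequences could give different models.

For least squares, Efron et al. (2004) identified the infinitesimal path with a modification of least angle regression, and Freund et al. (2017) analyzed the algorithm as a subgradient method. Hastie et al. (2007) described an infinitesimal procedure for general convex losses. On the basis of a local analysis, Rosset et al. (2004) proposed that, for any differentiable convex loss, the small-step path equals the lasso path whenever the latter is monotone; see also Rosset and Zhu (2004). Convergence to a regularized path has been proved for modified algorithms that use backward steps (Zhao and Yu, 2007) or shrinkage of the iterate (Tibshirani, 2015). For trees, Dombry and Duchamps (2024) constructed a limit after replacing the choice of the best split by a softmax randomization. To our knowledge, existence of the limit for the unmodified algorithms has remained open, both for general smooth losses and for trees.

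Related questions arise in the study of discontinuous dynamical systems. For quadratic losses, uniqueness of the limiting flow follows from monotonicity (Colli and Visintin, 1990), and linear perturbation bounds are available (Sharifnassab et al., 2020). For non-quadratic energies, the method of Mielke and Theil (2004) uses uniform convexity and a Lipschitz Hessian. In our setting it gives an error of order $\sqrt\epsilon$.

In this paper, we establish the limit for every finite dictionary, with an error of order $\epsilon$ and without either of these two assumptions. The proof compares nearby paths in a non-Euclidean norm of the kind used for the polyhedral Skorokhod problem (Vladimirov and Kleptsyn, 1982; Dupuis and Ishii, 1991). Greedy steps do not increase this norm, and the property has enough slack to absorb both the discretization error and the variation of the Hessian. We then show that continuity of the Hessian cannot be replaced by two-sided bounds on it. For tree boosting, we prove that the limit exists when the trees are fitted optimally and can fail when they are grown greedily.

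Section 2 sets up the problem and treats finite dictionaries. Section 3 treats infinite dictionaries and regression trees. Section 4 discusses what remains open. The proofs are in the Supplementary Materials.

## 2 A General Framework for Stagewise Learning

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, $e_j$ for the $j$th standard basis vector, and $q_+=\max(q,0)$. The starting point $x_0\in\mathbb R^d$ and the horizon $T<\infty$ are fixed.

### 2.1 Stagewise Paths and the Stagewise Flow

Let $f:\mathbb R^d\to\mathbb R$ be a continuously differentiable loss, and let $\varphi:\mathbb R^d\to\mathbb R$ be convex. Consider
$$
x_{k+1}=x_k+\epsilon_kv_k,\qquad v_k\in\partial\varphi(-\nabla f(x_k)),\qquad 0<\epsilon_k\le\epsilon. \tag{1}
$$
Put $t_k=\sum_{j<k}\epsilon_j$, and assume that $t_k$ eventually reaches $T$. The *stagewise path* $x^\epsilon$ is the piecewise linear curve with $x^\epsilon(t_k)=x_k$. The steps may be chosen adaptively, for example by a shrunken line search. A solution of the *stagewise flow* is a Lipschitz curve satisfying
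$$
\dot x(t)\in\partial\varphi(-\nabla f(x(t)))\quad\text{for almost every }t,\qquad x(0)=x_0. \tag{2}
$$

The main example comes from a compact dictionary $\mathcal A\subset\mathbb R^d$, with $\varphi(r)=\max_{a\in\mathcal A}\langle r,a\rangle$. Define
$$
\mathcal A_\eta(x)=\Big\{a\in\mathcal A:\ \langle\nabla f(x),a\rangle\le\min_{b\in\mathcal A}\langle\nabla f(x),b\rangle+\eta\Big\}.
$$
Then $\partial\varphi(-\nabla f(x))=\operatorname{conv}\mathcal A_0(x)$. Forward stagewise regression, or $\epsilon$-boosting, uses $\mathcal A=\{\pm e_j\}$, and sign descent uses $\mathcal A=\{\pm1\}^d$. We say that a path has *tolerance* $\eta$ if the requirement in (1) is relaxed to $v_k\in\operatorname{conv}\mathcal A_\eta(x_k)$.

### 2.2 The Limiting Path for a Finite Dictionary

#### 2.2.1 Technical Conditions

Let $W(x)=\operatorname{span}\{a-b:\ a,b\in\mathcal A_0(x)\}$.

**Condition 2.1.** The dictionary $\mathcal A$ is finite, and $f$ is twice continuously differentiable.

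**Condition 2.2.** For the solution $x$ of (2) under consideration, $\nabla^2f(x(t))$ is positive definite on $W(x(t))$ for every $t\in[0,T]$.

Condition 2.1 allows repeated and linearly dependent atoms. Condition 2.2 is vacuous when the best atom is unique, and automatic when the Hessian is positive definite everywhere. It does not require convexity. We do not assume that atoms become active one at a time, or that the active set changes finitely often.

#### 2.2.2 Main Results

**Theorem 2.1 (Convergence rate for finite dictionaries).** *Under Condition 2.1, the flow (2) has a solution on $[0,T]$. If a solution $x$ satisfies Condition 2.2, then it is the only solution. Moreover, there are constants $c,C>0$ such that every stagewise path with tolerance $\eta$ and $\epsilon+\eta\le c$ satisfies*
$$
\sup_{t\le T}\|x^\epsilon(t)-x(t)\|\le C(\epsilon+\eta).
$$

The constants depend on $f$, $\mathcal A$, $x_0$ and $T$, but not on the step schedule or the tie-breaking rule. The order in $\epsilon$ is optimal. For $f(x)=\|x-(1,1)\|^2/2$, $\mathcal A=\{\pm e_j\}$ and $x_0=0$, the flow is $(t/2,t/2)$ for $t\le2$, and the error after one step is $\epsilon/\sqrt2$.

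The linear dependence on $\eta$ has a statistical consequence. Let $f$ be a population risk, and run the algorithm with an empirical gradient whose uniform error on bounded sets is $O_P(n^{-1/2})$. Then the whole empirical path lies within $O_P(\epsilon+n^{-1/2})$ of the population flow.

We next specialize to $\epsilon$-boosting started at zero, with design matrix $X\in\mathbb R^{n\times p}$. Say that $X$ is in *general position* if any $n+1$ or fewer of its columns, with arbitrary signs, are affinely independent. This holds almost surely when $X$ has a density.

**Corollary 2.2 (Boosting with smooth losses).** *Let $f(\beta)=F(X\beta)$, where $F(u)=\sum_i\ell_i(u_i)$ and each $\ell_i''$ is continuous and positive.*

1. *For every $X$, the fitted values $X\beta^\epsilon$ converge uniformly on $[0,T]$ to a curve $u$, at rate $O(\epsilon)$.*
2. *The coefficients $\beta^\epsilon$ converge at the same rate if $X$ has full column rank, or if $X$ is in general position and $X^\top\nabla F(u(t))\ne0$ on $[0,T]$.*

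This covers the logistic, exponential and Poisson losses, including the case $p>n$.

**Corollary 2.3 (Equivalence with a monotone lasso path).** *Let $f$ be convex and twice continuously differentiable. Suppose that for $t\le T$ the minimizer $\hat\beta(t)$ of $f$ over $\{\|\beta\|_1\le t\}$ is unique and has $\ell_1$ norm $t$, and that every $|\hat\beta_j(t)|$ is nondecreasing. Then $\hat\beta$ solves (2) for $\mathcal A=\{\pm e_j\}$. If it satisfies Condition 2.2, in particular if $\nabla^2f\succ0$, then*
$$
\sup_{t\le T}\|\beta^\epsilon(t)-\hat\beta(t)\|=O(\epsilon).
$$

Thus the equivalence proposed by Rosset et al. (2004) holds for smooth losses with positive curvature. It does not hold for all differentiable convex losses.

**Theorem 2.4 (Failure without a continuous Hessian).** *There is a strongly convex $f:\mathbb R^4\to\mathbb R$ with Lipschitz gradient such that the following hold.*

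1. *Its lasso path is $\hat\beta(t)=te_4$ for $0\le t\le1$.*
2. *With constant step $\epsilon$ and ties broken by the smallest index, $\epsilon$-boosting started at zero satisfies*
$$
\liminf_{\epsilon\to0}\beta_4^\epsilon(1)=0,\qquad\limsup_{\epsilon\to0}\beta_4^\epsilon(1)=1.
$$

Along one sequence of step sizes, boosting recovers the lasso path. Along another, it never selects the only variable that the lasso uses.

## 3 Infinite Dictionaries and Regression Trees

### 3.1 Optimally Fitted Base Learners

Let $x\in\mathbb R^n$ be the vector of fitted values on the training sample. A tree structure $j$ defines an orthogonal projection $P_j$ onto the vectors that are constant on its leaves. Gradient boosting with optimally fitted trees takes
$$
x_{k+1}=x_k+\epsilon_kP_{j_k}r_k,\qquad r_k=-\nabla f(x_k),\qquad j_k\in\arg\min_j\|r_k-P_jr_k\|. \tag{3}
$$
This is (1) with $\varphi(r)=\max_j\|P_jr\|^2/2$. For stumps, the usual search for the best split solves the minimization in (3) exactly.

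**Condition 3.1.** The Hessian of $f$ is positive definite and locally Lipschitz. Either $\varphi$ comes from a compact dictionary, or the algorithm is (3) and $f$ is bounded below.

Compact dictionaries include the unit balls of the group, trace and spectral norms.

**Theorem 3.1 (Dimension-free convergence).** *Under Condition 3.1, the flow (2) has a unique solution $x$. For all small $\epsilon$, the curves $x$ and $x^\epsilon$ remain in a fixed closed ball $\Omega$ up to time $T$. Suppose that on $\Omega$ we have $\mu I\preceq\nabla^2f\preceq LI$, the Hessian is $M$-Lipschitz, and the elements of $\partial\varphi(-\nabla f)$ have norm at most $R$. Then*
$$
\|x^\epsilon(t)-x(t)\|\le2R\,e^{MRt/(2\mu)}\sqrt{Lt\epsilon/\mu},\qquad t\le T.
$$

The proof adapts the energy estimate of Mielke and Theil (2004) to the explicit scheme (1).

No bound in terms of these constants alone can improve the order $\sqrt\epsilon$. Take $f(x)=\|x-\mathbf 1\|^2/2$ in even dimension $d\ge4$, with $\mathcal A=\{\pm e_j\}$, $x_0=0$ and $\epsilon=2/d$. At time one, every coordinate of the flow equals $1/d$. Half the coordinates of the path equal $2/d$ and the rest are zero, so the error is $\sqrt{\epsilon/2}$. In particular, the constant in Theorem 2.1 must depend on the dictionary.

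### 3.2 Greedily Grown Trees

Deeper trees are usually grown by the CART rule (Breiman et al., 1984). Each node takes the split that most reduces its own sum of squares, until a prescribed depth is reached. A node on which all features are constant is a leaf. Consider squared error boosting with responses $y$,
$$
x_0=0,\qquad x_{k+1}=x_k+\epsilon\,\mathrm{CART}_2(y-x_k), \tag{4}
$$
where $\mathrm{CART}_2(r)$ is the vector of fitted values of the depth-two tree grown on $r$.

**Theorem 3.2 (Failure for greedy trees).** *There are a design with $18$ observations and four binary features, a nonempty open cone $\mathcal Y\subset\mathbb R^{18}$, and a time $t^*>0$ with the following property. For every $y\in\mathcal Y$ and every tie-breaking rule, the fitted values $x_{\lfloor t^*/\epsilon\rfloor}$ of (4) have no limit as $\epsilon\to0$.*

In the example, two splits first compete at the bottom of the tree. Using either one lowers its own gain, so the algorithm alternates between them. Later they become competitive at the root. There, the subtree below either split lowers the gain of its rival faster than its own gain, so the first split to reach the root stays there. Which split arrives first depends on fractional parts that oscillate as $\epsilon\to0$.

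Since $\mathcal Y$ is open, the failure has positive probability under Gaussian noise. By Theorem 3.1, depth two is the smallest depth at which it can occur.

## 4 Discussion

For smooth losses with positive curvature and optimally selected base learners, the small-step limit is a well-defined estimator. With a finite dictionary, it is approached at the same order as for the Euler scheme of a smooth differential equation. Strong convexity with a Lipschitz gradient does not suffice, and greedy tree construction can destroy the limit.

Several questions remain. The constant obtained in Theorem 2.1 can grow exponentially with the dimension, and its best order is unknown. Our positive result for trees concerns fitted values on the training sample, and does not cover Newton-type leaf values. Piecewise quadratic losses, such as the Huber loss, are covered by neither Theorem 2.1 nor Theorem 2.4.

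---

# Supplementary Materials

## A Proofs for finite dictionaries

Let $R=\max_{a\in\mathcal A}\|a\|$, which we may assume is positive. Call a Lipschitz curve $y$ *$\zeta$-greedy* if $\dot y(t)\in\operatorname{conv}\mathcal A_\zeta(y(t))$ for almost every $t$. The proof of Theorem 2.1 uses three lemmas.

### A.1 Lemma A.1 and its proof

The first lemma is a standard compactness statement, valid for any finite convex $\varphi$.

**Lemma A.1.** *If a sequence of paths (1) with $\epsilon\to0$ stays in a bounded set on $[0,T]$, then a subsequence converges uniformly to a solution of (2).*

*Proof.* Subgradients of $\varphi$ are bounded on bounded sets, so the paths are uniformly Lipschitz. Along a subsequence, $x^\epsilon\to x$ uniformly and $\dot x^\epsilon\to\dot x$ weakly in $L^2$. Put $r^\epsilon(t)=-\nabla f(x_k)$ on $[t_k,t_{k+1})$. Then $r^\epsilon\to r=-\nabla f(x)$ uniformly. For every vector $w$ and interval $I\subset[0,T]$,
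$$
\int_I\big\{\varphi(w)-\varphi(r^\epsilon)-\langle\dot x^\epsilon,w-r^\epsilon\rangle\big\}\,dt\ge0.
$$
This inequality passes to the limit, so the limiting integrand is nonnegative almost everywhere. Letting $w$ range over a countable dense set gives $\dot x\in\partial\varphi(r)$ almost everywhere. ∎

### A.2 Lemma A.2 and its proof

The next lemma is a form of the geometric fact behind the Lipschitz continuity of the polyhedral Skorokhod map (Vladimirov and Kleptsyn, 1982; Dupuis and Ishii, 1991). We give an explicit construction. Write $N'(\delta;v)$ for the one-sided derivative of $N$ at $\delta$ in direction $v$.

**Lemma A.2.** *Let $\mathcal V$ be a finite set of nonzero vectors in a $d$-dimensional inner product space. There are a norm $N$ and a number $\theta>0$ such that, for all $\delta\ne0$ and $v\in\mathcal V$,*
$$
\langle\delta,v\rangle\le\theta\|\delta\|\|v\|\quad\Longrightarrow\quad N'(\delta;v)\le0.
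$$

*Proof.* We may assume that $\mathcal V$ is nonempty. Let $\mathcal L$ be the finite family of subspaces spanned by subsets of $\mathcal V$, including $\{0\}$. Put
$$
\sigma=\min\{\operatorname{dist}(v,V)/\|v\|:\ V\in\mathcal L,\ v\in\mathcal V\setminus V\}\in(0,1].
$$
Set $\tau_0=0$ and $\tau_k=(\sigma/4)^{2(d-k)}$ for $1\le k\le d$. Define
$$
N(\delta)=\max_{V\in\mathcal L}\sqrt{1+\tau_{\dim V}}\ \operatorname{dist}(\delta,V).
$$
This is a maximum of seminorms, one of which is $\|\delta\|$, so it is a norm.

Suppose $N'(\delta;v)>0$. Then some maximizing subspace $V$ has $\langle u,v\rangle>0$, where $u=\delta-P_V\delta\ne0$ and $P_V$ is the orthogonal projection onto $V$. Let $k=\dim V$. Since $v\notin V$, the subspace $V'=V+\operatorname{span}(v)\in\mathcal L$ has dimension $k+1$, and
$$
\operatorname{dist}(\delta,V')^2=\|u\|^2-\langle u,v\rangle^2/\operatorname{dist}(v,V)^2.
$$
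Comparing $V$ with $V'$ in the maximum gives
$$
\langle u,v\rangle^2\ge\frac{\tau_{k+1}-\tau_k}{1+\tau_{k+1}}\,\sigma^2\|u\|^2\|v\|^2\ge\frac{\tau_{k+1}}4\,\sigma^2\|u\|^2\|v\|^2.
$$
Comparing $V$ with $\{0\}$ gives $\|\delta\|^2\le(1+\tau_k)\|u\|^2$. Hence $\|P_V\delta\|\le\sqrt{\tau_k}\|u\|$ and $\|u\|\ge\|\delta\|/\sqrt2$. Using $\sqrt{\tau_k}\le(\sigma/4)\sqrt{\tau_{k+1}}$, we obtain
$$
\langle\delta,v\rangle\ge\Big(\frac\sigma2\sqrt{\tau_{k+1}}-\sqrt{\tau_k}\Big)\|u\|\|v\|\ge\frac\sigma4\sqrt{\tau_{k+1}}\,\|u\|\|v\|\ge\frac{(\sigma/4)^d}{\sqrt2}\|\delta\|\|v\|.
$$
The lemma therefore holds with $\theta=(\sigma/4)^d/2$. ∎

### A.3 Lemma A.3 and its proof

**Lemma A.3.** *Assume Condition 2.1, and let $\nabla^2f(\bar x)$ be positive definite on $W(\bar x)$. There are $\rho,\zeta_0>0$ and $C\ge1$ with the following property. If $0\le\zeta\le\zeta_0$ and two $\zeta$-greedy curves $y,\tilde y$ stay within distance $\rho$ of $\bar x$ on $[s,s']$, then*
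$$
\|y(t)-\tilde y(t)\|\le C\big(\|y(s)-\tilde y(s)\|+\zeta\big),\qquad t\in[s,s'].
$$

*Proof.* Let $H=\nabla^2f(\bar x)$, and let $\Pi$ be the orthogonal projection onto $W(\bar x)^\perp$. By the Schur complement criterion, $G=H+\lambda\Pi$ is positive definite for large $\lambda$. Also, $Gv=Hv$ for $v\in W(\bar x)$.

Apply Lemma A.2 with the inner product defined by $G$, taking $\mathcal V$ to be the set of nonzero differences of elements of $\mathcal A_0(\bar x)$. By equivalence of norms, there is $\theta'>0$ such that, for $\delta\ne0$ and $v\in\mathcal V\cup\{0\}$,
$$
\langle H\delta,v\rangle\le\theta'\|\delta\|\quad\Longrightarrow\quad N'(\delta;v)\le0. \tag{5}
$$
Since $\mathcal A$ is finite and the Hessian is continuous, we can choose $\rho$ and $\zeta_0$ so that $\|z-\bar x\|\le\rho$ implies
$$
\mathcal A_{\zeta_0}(z)\subset\mathcal A_0(\bar x),\qquad\|\nabla^2f(z)-H\|\le\theta'/(4R).
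$$

Fix a time, put $\delta=y-\tilde y$, and take $a\in\mathcal A_\zeta(y)$ and $b\in\mathcal A_\zeta(\tilde y)$. Adding the two near-optimality inequalities gives
$$
\langle\nabla f(y)-\nabla f(\tilde y),a-b\rangle\le2\zeta.
$$
We have $\|\nabla f(y)-\nabla f(\tilde y)-H\delta\|\le\theta'\|\delta\|/(4R)$ and $\|a-b\|\le2R$. Therefore
$$
\langle H\delta,a-b\rangle\le2\zeta+\theta'\|\delta\|/2.
$$
If $\|\delta\|>4\zeta/\theta'$, then (5) gives $N'(\delta;a-b)\le0$.

At almost every time, $\dot\delta$ is a convex combination of such differences $a-b$. Since $N'(\delta;\cdot)$ is sublinear, the Lipschitz function $N(\delta(t))$ has nonpositive derivative almost everywhere on $\{t:\|\delta(t)\|>4\zeta/\theta'\}$. It follows that
$$
N(\delta(t))\le\max\Big\{N(\delta(s)),\ \max_{\|z\|\le4\zeta/\theta'}N(z)\Big\}.
$$
Equivalence of norms completes the proof. ∎

### A.4 Proof of Theorem 2.1

Up to time $T$, all paths remain within distance $RT$ of $x_0$. Lemma A.1 therefore gives a solution.

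Let $x$ be a solution satisfying Condition 2.2. Lemma A.3 assigns a ball to each point of this curve. By compactness, there is a partition $0=s_0<\dots<s_m=T$ such that each $x([s_{i-1},s_i])$ lies within distance $\rho_i/2$ of the center of one such ball, whose constants we denote by $\rho_i,\zeta_i,C_i$.

Let $y$ be $\zeta$-greedy with $y(0)=x_0$, and put $D_i=\max_{t\le s_i}\|y(t)-x(t)\|$. The curve $x$ is also $\zeta$-greedy. Suppose that $\zeta\le\zeta_i$ and $C_i(D_{i-1}+\zeta)<\rho_i/2$. Lemma A.3, applied up to the first time $y$ reaches the boundary of the $i$th ball, shows that it cannot do so during $[s_{i-1},s_i]$. Hence
$$
D_i\le C_i(D_{i-1}+\zeta).
$$
Since $D_0=0$, induction gives $D_m\le C\zeta$ for all sufficiently small $\zeta$. Taking $\zeta=0$ proves uniqueness.

Finally, let $L$ bound $\|\nabla^2f\|$ within distance $RT$ of $x_0$. For $t\in[t_k,t_{k+1}]\cap[0,T]$, we have $\|\nabla f(x^\epsilon(t))-\nabla f(x_k)\|\le LR\epsilon$. A path with tolerance $\eta$ is therefore $\zeta$-greedy with $\zeta=\eta+2LR^2\epsilon$. This gives the stated bound. ∎

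### A.5 Proofs of Corollaries 2.2 and 2.3

*Proof of Corollary 2.2.* Let $X_j$ be the $j$th column of $X$. Since $\partial_jf(\beta)=\langle\nabla F(X\beta),X_j\rangle$, the fitted values form a stagewise path for the loss $F$ and the dictionary $\{\pm X_j\}$. As $\nabla^2F\succ0$, Theorem 2.1 proves part 1.

For part 2, let $\beta$ solve the flow in coefficient space. Then $X\beta$ solves the flow for the fitted values, so $X\beta=u$. Since $\nabla^2f=X^\top(\nabla^2F)X$, Condition 2.2 holds if $X$ is injective on each $W(\beta(t))$. This is immediate under full column rank.

In the other case, the gradient is nonzero, so the best atoms $s_je_j$ have distinct indices. The corresponding vectors $s_jX_j$ lie in a common affine hyperplane with normal $\nabla F(u(t))$. By general position, there are at most $n$ of them and they are affinely independent. This is exactly injectivity on $W(\beta(t))$. ∎

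*Proof of Corollary 2.3.* Uniqueness of the minimizer and compactness imply that $\hat\beta$ is continuous. By monotonicity, no coordinate changes sign, so $\|\hat\beta(t)-\hat\beta(s)\|_1=t-s$ for $s<t$. The derivative of $\hat\beta_j$ vanishes almost everywhere on its zero set. Thus, for almost every $t$, the derivative of $\hat\beta$ is a convex combination of the atoms $\operatorname{sgn}(\hat\beta_j(t))e_j$ with $\hat\beta_j(t)\ne0$.

For these indices, the optimality conditions give
$$
\operatorname{sgn}(\hat\beta_j)\,\partial_jf(\hat\beta)=-\|\nabla f(\hat\beta)\|_\infty.
$$
The atoms therefore belong to $\mathcal A_0(\hat\beta(t))$. Hence $\hat\beta$ solves (2), and Theorem 2.1 applies. ∎

## B Proof of Theorem 2.4

### B.1 Construction of the loss

Choose a smooth function $h$ of period $12$ such that
$$
h=-1\ \text{on }[0,4],\qquad h(s)=2^s\ \text{on }[5,11],\qquad-1\le h(s)\le2^s\ \text{on }[0,12].
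$$
The last inequalities then hold for all $s\ge0$. Put $m_j(t)=h(\log_2t-4j)$, which depends only on $j$ modulo $3$.

For $\beta\in\mathbb R^4$, use the linear coordinates $z=(\beta_1,\beta_2,\beta_3)$ and $t=\sum_{i=1}^4\beta_i$. Indices of $z$ are read modulo $3$. On $S=\{\beta\ge0:\ t\le2\}$, define
$$
q=\sum_{j=1}^3m_j(t)z_j-t,\qquad f=-\Lambda t+\frac K2t^2+\frac12\|z\|^2+\frac12(z_1+z_2+z_3)^2+\frac12q_+^2,
$$
with $q=0$ at the origin. The constants $K$ and $\Lambda$ are chosen below.

On $S\setminus\{0\}$ we have $\|z\|\le t$, $|m_j|\le C$, $|m_j'|\le C/t$ and $|m_j''|\le C/t^2$, where $C$ denotes an absolute constant. Hence $|q|\le Ct$, $\|\nabla q\|\le C$ and $\|\nabla^2q\|\le C/t$. It follows that $q_+\nabla q$, the gradient of $q_+^2/2$, is Lipschitz on $S$, with value zero at the origin.

In a direction $(v,\tau)$ of the coordinates $(z,t)$, the second derivative of $q$ is $2\tau\langle m',v\rangle+\tau^2\langle m'',z\rangle$. Along any segment in $S$, the second derivative of $f$ is therefore almost everywhere at least
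$$
K\tau^2+\|v\|^2-C|\tau|(\|v\|+|\tau|).
$$
Fix $K$ so large that this is at least $(\tau^2+\|v\|^2)/2$. Then $f$ is $\mu$-strongly convex in $\beta$ on $S$, for some $\mu>0$. Next fix $\Lambda$ so large that all four derivatives $\partial f/\partial\beta_i$ are negative on $S$.

We extend $f$ by the following theorem of Azagra and Mudarra (2017). Suppose that a function $g$ and a vector field $\Gamma$ on a subset of $\mathbb R^d$ satisfy, for some $L>0$ and all $x,y$ in the subset,
$$
g(x)-g(y)-\langle\Gamma(y),x-y\rangle\ge\|\Gamma(x)-\Gamma(y)\|^2/(2L).
$$
Then $g$ has a convex extension to $\mathbb R^d$ whose gradient is Lipschitz and agrees with $\Gamma$ on the subset.

The function $g=f-\mu\|\beta\|^2/4$ is strongly convex with Lipschitz gradient on $S$, so it satisfies this hypothesis. Extending $g$ and adding back $\mu\|\beta\|^2/4$ gives the required loss on $\mathbb R^4$.

At $\beta=te_4$, we have $z=0$ and $q_+=0$, so $\nabla f=(Kt-\Lambda)\mathbf 1$ with $Kt-\Lambda<0$. These are the optimality conditions for the constraint $\|\beta\|_1\le t$, which proves part 1.

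### B.2 Two sequences of step sizes

On $S$, each step increases a coordinate with the smallest partial derivative. In particular, the coordinate $t$ equals the elapsed time. For $j=1,2,3$,
$$
\Delta_j:=\frac{\partial f}{\partial\beta_j}-\frac{\partial f}{\partial\beta_4}=z_j+(z_1+z_2+z_3)+q_+m_j(t). \tag{6}
$$
At the origin all four derivatives are equal, so the first step leads to $\epsilon e_1$. In both cases below, $\log_2\epsilon$ is a negative integer.

*Case 1: $\log_2\epsilon\equiv4\pmod{12}$.* For $t\ge\epsilon$, we have $m_1(t)=h(\log_2(t/\epsilon))\le t/\epsilon$. At the point $(\epsilon,0,0,t-\epsilon)$, it follows that $q\le0$, and so every $\Delta_j$ is positive. By induction, every later step selects coordinate $4$. Thus $\beta_4^\epsilon(1)=1-\epsilon$.

*Case 2: $\log_2\epsilon\equiv9\pmod{12}$.* Write $\epsilon=2^{4J+5}$, where $J\equiv1\pmod3$. We use three facts.

(a) If $q\ge4t>0$, coordinate $4$ is not selected. Indeed, at every time some $m_j$ equals $-1$, and for that index (6) gives $\Delta_j\le2t-4t<0$.

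(b) If $q\ge4t$ and $\log_2t\in[4j+1,4j+3)$, then $z_j$ is selected. Here $m_j=-1$, so $\Delta_j<0$. The other two values of $m$ are values of $h$ on $[5,7)$ and $[9,11)$. They are positive, so the other two values of $\Delta$ are nonnegative.

(c) If $z_j\ge6\cdot2^{4j}$ and $\log_2t\in[4j+5,4j+9]$, then $q\ge4t$. Indeed, $m_j=2^{-4j}t$, so $m_jz_j\ge6t$, while the other two terms $m_iz_i$ sum to at least $-t$.

At time $\epsilon=2^{4J+5}$, we have $z_J=\epsilon\ge6\cdot2^{4J}$. Suppose that $j\ge J$ and that $z_j\ge6\cdot2^{4j}$ at time $2^{4j+5}$. Coordinates never decrease, so (c) gives $q\ge4t$ at all iterates with times in $[2^{4j+5},2^{4j+9}]$. By (b), every step beginning in $[2^{4j+5},2^{4j+7})$ increases $z_{j+1}$. Both endpoints are multiples of $\epsilon$, so the total increase is $6\cdot2^{4(j+1)}$. This is the induction hypothesis for $j+1$.

Hence $q\ge4t$ at every iterate with $\epsilon\le t\le1$. By (a), $\beta_4^\epsilon(1)=0$.

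Since $0\le\beta_4^\epsilon(1)\le1$ for all $\epsilon\le1$, the two cases prove part 2. ∎

## C Proofs for infinite dictionaries and trees

### C.1 Proof of Theorem 3.1

For a compact dictionary, the paths have bounded speed and so remain in a fixed ball.

For (3), put $D=f(x_0)-\inf f$, and let $\Omega$ be the ball of radius $\sqrt{2D(T+1)}+1$ about $x_0$. Take $\epsilon\le\min(1,1/L,1/R)$. Since $\langle r_k,v_k\rangle=\|v_k\|^2$, each step inside $\Omega$ lowers $f$ by at least $\epsilon_k\|v_k\|^2/2$. If the first $k$ steps lie in $\Omega$, the Cauchy–Schwarz inequality gives $\|x_k-x_0\|\le\sqrt{2Dt_k}$. For $t_k\le T$, the next step has length at most one and also lies in $\Omega$.

In both cases, Lemma A.1 gives a solution $x$ that stays in $\Omega$. Put
$$
\delta=x^\epsilon-x,\qquad g=\nabla f(x^\epsilon)-\nabla f(x),\qquad\mathcal E=\langle g,\delta\rangle\ge\mu\|\delta\|^2.
$$
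Both $\nabla^2f(x^\epsilon)\delta$ and $\nabla^2f(x)\delta$ differ from $g$ by at most $M\|\delta\|^2/2$. Therefore, almost everywhere,
$$
\dot{\mathcal E}=\langle g,\dot\delta\rangle+\langle\nabla^2f(x^\epsilon)\delta,\dot x^\epsilon\rangle-\langle\nabla^2f(x)\delta,\dot x\rangle\le2\langle g,\dot\delta\rangle+MR\|\delta\|^2.
$$
For $t\in(t_k,t_{k+1})$, monotonicity of $\partial\varphi$ gives $\langle\nabla f(x_k)-\nabla f(x(t)),\dot\delta\rangle\le0$. Since $\|\nabla f(x^\epsilon(t))-\nabla f(x_k)\|\le LR\epsilon$ and $\|\dot\delta\|\le2R$, we get $\langle g,\dot\delta\rangle\le2LR^2\epsilon$. Thus
$$
\dot{\mathcal E}\le4LR^2\epsilon+(MR/\mu)\,\mathcal E,\qquad\mathcal E(0)=0.
$$
Gronwall's inequality gives $\mathcal E(t)\le4LR^2\epsilon t\,e^{MRt/\mu}$, which is the stated bound.

For two solutions of (2), the same calculation applies with $\epsilon=0$ on a ball containing both. This proves uniqueness. ∎

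### C.2 Proof of Theorem 3.2

**(I) The design.** The sample consists of a group $\mathcal N$ of $12$ observations and a group $\mathcal O$ of $6$. One feature indicates the group. The other three features are $A,B,E\in\{\pm1\}$.

- In $\mathcal N$, each value of $(A,B)$ occurs three times: twice with $E=AB$ and once with $E=-AB$.
- In $\mathcal O$, every observation has $(A,B,E)=(-1,-1,1)$.

Write $[\,\cdot\,]$ for the average over $\mathcal N$. Under this average, $Z=ABE$ is independent of $(A,B)$ and has mean $1/3$, and $1,A,B,E$ are orthonormal. For a residual vector $r$, define the linear functionals
$$
a=[rA],\qquad b=[rB],\qquad e=[rE],\qquad\gamma=[r]-\operatorname{mean}_{\mathcal O}(r).
$$

Splitting a subset $S$ from a node with $n'$ observations and mean $\bar r$ reduces the sum of squares by
$$
\frac{|S|\,n'}{n'-|S|}\big(\operatorname{mean}_S(r)-\bar r\big)^2. \tag{7}
$$
The four root splits separate the sets $\{A=1\}$, $\{B=1\}$, $\{E=-1\}$ and $\mathcal O$, each of size six. The overall mean is $[r]-\gamma/3$, so the four gains are proportional to
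$$
(a+\gamma/3)^2,\qquad(b+\gamma/3)^2,\qquad(\gamma/3-e)^2,\qquad(2\gamma/3)^2. \tag{8}
$$

Put $Q=\frac74(A+B)(3Z-1)$ on $\mathcal N$. It has conditional mean zero given $(A,B)$, and satisfies $[QE]=0$ and $[QAE]=14/3$. Define
$$
y^*=\begin{cases}3A+2B+Q&\text{on }\mathcal N,\\-18&\text{on }\mathcal O,\end{cases}\qquad r^*=\begin{cases}A+B+Q&\text{on }\mathcal N,\\-3&\text{on }\mathcal O.\end{cases}
$$
We consider responses $y$ in a sufficiently small neighborhood of $y^*$. The initial values $(a_0,b_0,e_0,\gamma_0)$ are then close to $(3,2,0,18)$.

**(II) The alternating phase.** Suppose that $|e|<\min(a,b)$ and $\max(a,b)<\gamma/3$. By (8), the root separates $\mathcal O$ from $\mathcal N$. The node $\mathcal O$ is a leaf. The gains in $\mathcal N$ are $12a^2$, $12b^2$ and $12e^2$, so $\mathcal N$ is split on $A$ if $a>b$, and on $B$ if $b>a$.

Such a step multiplies both group means, and hence $\gamma$, by $1-\epsilon$. It multiplies the larger of $a$ and $b$ by the same factor. The smaller one is unchanged, as are all remaining orthogonal components of $r$, including $e$.

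Put $\kappa=-\log(1-\epsilon)$ and
$$
U=\kappa^{-1}\log\frac\gamma{3a},\qquad V=\kappa^{-1}\log\frac\gamma{3b}.
$$
While both are positive, each step subtracts one from the larger and leaves the smaller unchanged. Initially, $U=u/\kappa$ and $V=v/\kappa$, where
$$
u=\log\frac{\gamma_0}{3a_0}\approx\log2,\qquad v=\log\frac{\gamma_0}{3b_0}\approx\log3.
$$

Assume that the fractional parts $\{u/\kappa\}$ and $\{v/\kappa\}$ are nonzero and distinct. Then no ties occur. After $k_1=\lfloor u/\kappa\rfloor+\lfloor v/\kappa\rfloor+1$ steps, the variable with the larger fractional part is negative and the other is positive. Thus, at step $k_1$,
$$
\begin{aligned}a>\gamma/3>b&\quad\text{if }\{u/\kappa\}>\{v/\kappa\},\\ b>\gamma/3>a&\quad\text{if }\{v/\kappa\}>\{u/\kappa\}.\end{aligned} \tag{9}
$$
Throughout this phase, $a$ and $b$ are at least $(1-\epsilon)\,3a_0b_0/\gamma_0$, which is close to one. The requirement $|e|<\min(a,b)$ therefore remains true.

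As $\epsilon\to0$, we have $\epsilon k_1\to u+v$, and the values of $a$, $b$ and $\gamma/3$ at step $k_1$ all tend to $3a_0b_0/\gamma_0$. The residual at step $k_1$ thus tends to a vector that depends continuously on $y$ and equals $r^*$ when $y=y^*$.

Both cases of (9) occur for arbitrarily small $\epsilon$. Since $v/u$ is not an integer, there are infinitely many positive integers $j$ with $jv/u\notin\mathbb Z$. Taking $1/\kappa$ slightly below $j/u$ gives $\{u/\kappa\}>\{v/\kappa\}>0$. Since $u/v$ is not an integer either, the same argument gives the other case.

**(III) The separating phase.** Consider the tree with root split $A$ on the residual $r^*$. On $\mathcal N$, the conditional mean of $r^*$ is $A+B$ given $(A,B)$, and $A+5AE$ given $(A,E)$. Formula (7) gives the following gains.

| Child node | Size | Mean | Split on $E$ | Split on $B$ | Split on group |
|---|---|---|---|---|---|
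| $A=1$ | 6 | $1$ | 150 | 6 | not available |
| $A=-1$ | 12 | $-2$ | 144 | 16 | 12 |

Both children split on $E$. The fitted vector $g$ takes the values $6,-4,4,-4$ on the leaves $(A,E)=(1,1),(1,-1),(-1,-1),(-1,1)$, the last of which contains $\mathcal O$. On $\mathcal N$, the conditional mean of $B$ given $(A,E)$ is $AE/3$. Hence
$$
a(g)=\tfrac12,\qquad b(g)=\tfrac32,\qquad\gamma(g)/3=\tfrac32.
$$
Subtracting $\epsilon g$ from the residual increases both $a-b$ and $a-\gamma/3$ by $\epsilon$.

By continuity and (8), there is a neighborhood $\mathcal R$ of $r^*$ with the following property. If $r\in\mathcal R$ and $a>\max(b,\gamma/3)$, then CART selects this tree structure without ties, and the step increases both $a-b$ and $a-\gamma/3$ by at least $\epsilon/2$. The inequality $a>\max(b,\gamma/3)$ therefore persists while the residual stays in $\mathcal R$. The design and $r^*$ are symmetric in $A$ and $B$, so we may choose $\mathcal R$ so that the same holds with $a$ and $b$ exchanged.

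Each step moves the residual by at most $\epsilon\|r\|$. Hence there is $\tau>0$ such that, for $y$ near $y^*$ and small $\epsilon$, the residual stays in $\mathcal R$ for $2\tau/\epsilon$ steps after step $k_1$. Shrink the neighborhood of $y^*$ so that $|u+v-\log6|<\tau/2$, and put $t^*=\log6+\tau$.

At step $\lfloor t^*/\epsilon\rfloor$, for small $\epsilon$, we then have $a-b\ge\tau/5$ in the first case of (9) and $a-b\le-\tau/5$ in the second. Both cases occur along sequences $\epsilon\to0$. Since $a-b$ is a fixed linear functional of $y-x_k$, the fitted values have no limit.

Finally, multiplying $y$ by a positive number changes none of the selected splits. The positive multiples of the neighborhood of $y^*$ therefore form the required open cone. ∎
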